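\documentclass[12pt]{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1.25in]{geometry}

\theoremstyle{definition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\def\EE{\mathbb{E}}
\def\RR{\mathbb{R}}

\begin{document}

\title{The Limits of Sequential Persuasion under Invariant Updating Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which updating rules constrain a sender who can run any finite number of experiments. We consider systematic distortions of Bayes rule that are invariant to merging states with equal likelihoods. If experiments may refer to payoff-irrelevant variables of the sender's choosing, there are only two such rules: Bayes rule and never updating. Under every other invariant rule, the sender can induce any state-contingent distribution of interior beliefs with arbitrarily small error. Moreover, with high probability, one fixed sequence of almost uninformative experiments drives all non-Bayesian receivers with continuous, responsive, invariant rules toward certainty in a state chosen in advance. When irrelevant variables are excluded, we give an explicit necessary and sufficient condition for a smooth, increasing distortion of likelihood ratios to be completely manipulable from every prior.

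\vspace{4mm}
\noindent Keywords: Bayesian persuasion, biased belief updating, sequential persuasion, manipulation.
\end{abstract}

\newpage

\section{Introduction}\label{sec-introduction}

The theory of persuasion that begins with \citet{KG} rests on one constraint: A Bayesian receiver's posteriors must average to the prior. People often depart from Bayes rule \citep{benjamin}, so it matters what is left of this constraint when the receiver is biased. For a single experiment, \citet{DZ} show that much of the theory survives if the receiver systematically distorts Bayesian posteriors. \citet{AD} let the sender run a sequence of experiments, with the distortion applied after each one, and prove that this helps the sender in several classic environments. They also ask whether the sender can approach the first-best. For a conservative receiver in two examples they prove that the answer is no. They suggest that this is typical, and that it separates systematic distortions from correlation neglect, under which the sender can induce essentially any beliefs \citep{LMR}.

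In this paper we determine which updating rules limit the sender, within the class of rules that we call \emph{invariant}. A rule is invariant if it makes no difference whether states under which the signal is equally likely are merged before or after updating. Conservative Bayesianism is invariant. So are under- and over-inference in the sense of \citet{grether}, all other distortions of the ratio of posterior to prior, and rules under which the reaction to a signal depends on its overall strength.

Our main result, Proposition \ref{prop-main}, allows experiments to refer to a \emph{background}: finitely many variables, such as coin tosses, that are independent of the state and enter nobody's payoff. The sender chooses the background, and the receiver starts with the correct prior about it and understands every experiment. With a Bayesian receiver a background is useless. We show that for every invariant rule other than Bayes rule and the rule that never updates, the sender can induce any state-contingent distribution of interior beliefs, up to an error probability $\epsilon$, in $O(\log(1/\epsilon))$ periods. The result needs no continuity, monotonicity or learning assumption, and it holds however small the bias is. If the receiver never rules out a state, as \citet{AD} assume, the error probability can be zero. Thus, among invariant rules that react to information at all, Bayes rule is characterized by the fact that it places some limit on persuasion.

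The strategy behind this result is tailored to the bias and depends on the history of signals. Proposition \ref{prop-universal} shows that neither feature is needed to produce false certainty. We construct one list of experiments, fixed in advance, that is almost uninformative about the state. With high probability it drives the belief of every non-Bayesian receiver toward certainty in a state chosen by the sender, provided that the receiver's rule is invariant, is continuous, and raises the probability of an event that is shown to be true. The same list works for all such receivers at once.

Finally, we exclude backgrounds and fix the state space. Proposition \ref{prop-fixed} covers the rules that transform the ratio of posterior to prior by a smooth increasing function $g$. For any number of states, the sender has complete control from every prior unless $g$ satisfies two inequalities and an integrability condition. Conservative Bayesianism satisfies them, in line with the bounds of \citet{AD}. Other rules fail them, including one that, with two states, has all the properties assumed in that paper.

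The idea behind the main result is as follows. A non-Bayesian makes a mistake in some inference problem. If the sender poses many independent copies of that problem, the mistakes accumulate, and there is an event in the background that is almost certainly true and that the receiver considers almost impossible. The sender can now design an experiment in two separate parts. Its behavior on this event determines which signal is sent. Its behavior off the event determines what the receiver takes the signal to mean. A mistake about irrelevant matters therefore lets the sender choose both the evidence and its interpretation.

\subsection{Related literature}

The closest paper is \citet{AD}, whose updating procedure we adopt and whose question about the first-best we take up. \citet{kobayashi} and \citet{YY} show, under regularity conditions, that a second round of persuasion is irrelevant in every environment exactly when the rule is divisible in the sense of \citet{cripps}. Those results concern whether sequential persuasion changes the sender's value, while ours concern how large the value can be. \citet{kobayashi} also observes that repeated base-rate neglect gives the prosecutor almost sure conviction. That bias is not invariant, and it works by moving beliefs in the absence of information. \citet{LMR} prove full manipulation for correlation neglect. Proposition \ref{prop-main} reaches their conclusion for a whole class of biases.

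Bayes rule has been characterized by immunity to Dutch books \citep{teller} and, among systematic distortions, by strict monotonicity in the Blackwell order \citep{whitmeyer}. These results show that a non-Bayesian goes wrong in some problem. Ours shows that a sender can exploit the error in every problem. It contrasts with the one-shot result that underreaction protects against exploitation \citep{BW}, and with the fact that a Bayesian cannot reason to a foregone conclusion \citep{KSS}.

Several of our ingredients come from elsewhere. Invariance is a version of the invariance under sufficient statistics of \citet{cencov}. The separation of distinct product measures is classical \citep{kakutani}. \citet{dorst} compounds small predictable belief shifts over many independent questions to obtain polarization about those questions, and Proposition \ref{prop-universal} uses the same amplification. \citet{AC} study how a sender exploits a given disagreement, and \citet{SS} let the sender choose how data are interpreted. Our contribution is to show that any invariant bias lets the sender create such a disagreement and turn it into control over an unrelated question. The proof of Proposition \ref{prop-fixed} uses supermartingale criteria for recurrence in the style of \citet{lamperti}. Related criteria for the stability of beliefs under a given misspecified learning process appear in \citet{BH} and \citet{FII}.

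\section{The model}\label{sec-model}

\subsection{Environment}

For a set $Y$, let $\Delta(Y)$ be the set of finite-support distributions on $Y$. When $Y$ is finite, $\Delta^o(Y)$ denotes those with full support. We write $\delta_y$ for a point mass and $\|p-p'\|=\max_E|p(E)-p'(E)|$ for total variation distance.

There is a sender S and a receiver R. The payoff-relevant state $\omega$ lies in a finite set $\Omega$ with $|\Omega|\ge2$, and the common prior is $\mu_0\in\Delta^o(\Omega)$. If R's final belief about $\omega$ is $\mu$, then R takes a best response $\hat a(\mu)$ and S receives $v(\omega,\hat a(\mu))$. We assume that this payoff is bounded.

A \emph{background} is a random variable $\xi$ with values in a finite set $\Xi$ that is independent of $\omega$ and has a common full-support prior. It does not affect payoffs. Given a background, beliefs are held on $\Theta=\Omega\times\Xi$, and an \emph{experiment} is a map from $\Theta$ to distributions over a finite set of signals. This is the model of \citet{AD} with state space $\Theta$. When $\Xi$ is a singleton we say that there is no background.

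\subsection{Biased updating}

An \emph{updating rule} $D$ specifies, for every finite set $\Theta$, a map $D:\Delta^o(\Theta)\times\Delta(\Theta)\to\Delta(\Theta)$. Here $D(\nu,\nu')$ is R's new belief when the current belief is $\nu$ and Bayes rule would lead from $\nu$ to $\nu'$. If $\nu$ does not have full support, the rule is applied on its support. A signal that R considers impossible leaves the belief unchanged. \emph{Bayes rule} is $D(\nu,\nu')=\nu'$, and the \emph{inert rule} is $D(\nu,\nu')=\nu$. Following \citet{AD}, we call $D$ \emph{interior} if its values always have full support.

For a map $\pi:\Theta\to\Theta'$, let $\pi\nu$ be the distribution of $\pi(\theta)$ under $\nu$.

\begin{definition}\label{def-invariant}
The rule $D$ is \textbf{invariant} if
$$\pi D(\nu,\nu')=D(\pi\nu,\pi\nu')$$
whenever $\pi:\Theta\to\Theta'$ is onto and $\nu'(\theta)/\nu(\theta)$ depends on $\theta$ only through $\pi(\theta)$.
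\end{definition}

Invariance says that the names of states do not matter, and that neither do distinctions on which the signal has no bearing. It does not restrict the size or the direction of R's reaction. For example, for any nonnegative function $g$ that is positive on $(0,\infty)$, the rule
\begin{equation}\label{eqn-Dg}
D_g(\nu,\nu')(\theta)=\frac{\nu(\theta)\,g\big(\nu'(\theta)/\nu(\theta)\big)}{\sum_{\tilde\theta}\nu(\tilde\theta)\,g\big(\nu'(\tilde\theta)/\nu(\tilde\theta)\big)}
\end{equation}
is invariant. Taking $g(r)=\alpha+(1-\alpha)r$ gives conservative Bayesianism, $D_\alpha(\nu,\nu')=\alpha\nu+(1-\alpha)\nu'$. Taking $g(r)=r^\beta$ gives under- or over-inference. Conservative Bayesianism also remains invariant if $\alpha$ is an arbitrary function of $\|\nu'-\nu\|$ or of relative entropy.

\begin{lemma}\label{lemma-invariant}
If $D$ is invariant and $\pi,\nu,\nu'$ are as in Definition \ref{def-invariant}, then for every $\theta$
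$$\frac{D(\nu,\nu')(\theta)}{\nu(\theta)}=\frac{D(\pi\nu,\pi\nu')(\pi(\theta))}{\pi\nu(\pi(\theta))}.$$
\end{lemma}

In words, after a signal about some variable, R applies $D$ to that variable and keeps all beliefs conditional on it. Two consequences are used throughout. An uninformative signal leaves the belief unchanged. And if R's belief is a product and an experiment concerns one factor, then the belief remains a product and only that factor is updated.

\subsection{Sequential persuasion}

A \emph{strategy} $\sigma$ specifies, after each history of signals, either an experiment or a decision to stop. It must stop within a bounded number of periods. S has no private information. After every signal R computes the Bayesian posterior from their current belief and then applies $D$. Let $\tau^D_\sigma(\cdot|\omega)$ be the true distribution, conditional on $\omega$, of R's final belief about $\Omega$.

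A \emph{target} is a family $(\tau_\omega)_{\omega\in\Omega}$ of finite-support distributions on $\Delta^o(\Omega)$. A strategy \emph{implements it with error $\epsilon$} if $\|\tau_\sigma^D(\cdot|\omega)-\tau_\omega\|\le\epsilon$ for every $\omega$.

\begin{definition}\label{def-manipulable}
The rule $D$ is \textbf{completely manipulable} at $\mu_0$ if for every target and every $\epsilon>0$ there are a background and a strategy that implement the target with error $\epsilon$. It is \textbf{completely manipulable without a background} at $\mu_0$ if this can always be done with $\Theta=\Omega$.
\end{definition}

\section{Irrelevant facts}\label{sec-main}

We begin with the prosecutor and judge of \citet{KG}, with the parameters used by \citet{AD}.

\begin{example}\label{example-judge}
The defendant is guilty with probability $1/4$. The judge convicts if their belief in guilt is at least $1/2$, and is a conservative Bayesian with $\alpha=1/2$. Without a background, \citet{AD} show that the best single experiment yields conviction with probability $1/3$, and that no sequence of experiments yields more than $5/8$.

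Now add five fair coins, and let the prosecutor reveal them one at a time. After each report the judge assigns probability $3/4$ to the reported face. The event $E$ that all five coins fell as reported is certainly true, but the judge gives it probability $q=(3/4)^5$. The belief in guilt is still $1/4$.

Next the prosecutor runs the experiment that truthfully answers the question, ``Is the defendant guilty, or is $E$ true?'' The answer is always yes. The judge assigns this answer probability $s=1/4+3q/4=1753/4096$ and regards it as evidence of guilt. After hearing it twice, the judge's belief in guilt is
$$\frac{1/4}{s}\left(1-\frac{1-s}{4}\right)=\frac{14041}{28048}>\frac12.$$
Seven periods yield conviction with probability 1.
\hfill\qed
\end{example}

The example relies on a judge who discounts conclusive evidence. Our main result shows that any departure from Bayes rule will serve, including one that occurs only after a single kind of noisy signal.

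\begin{proposition}\label{prop-main}
Fix $\Omega$ and $\mu_0$. An invariant rule is completely manipulable at $\mu_0$ if and only if it is neither Bayes rule nor the inert rule. In that case, for every target:\\
(i) There is a constant $C$, depending on $D$, $\mu_0$ and the target, such that any error $\epsilon\in(0,1/2)$ is achieved with at most $C\log(1/\epsilon)$ periods and $|\Xi|\le\epsilon^{-C}$.\\
(ii) If $D$ is interior, the target can be implemented with error zero.
\end{proposition}

Besides invariance, the proof uses only two facts about $D$: It makes a mistake somewhere, and it reacts somewhere. The mistake allows S to construct a variable whose true value is almost always one that S has chosen, while R believes it to be related to $\omega$ in any way that S likes (Lemma \ref{lemma-plant}). S arranges R's belief about this variable to be exactly a prior at which R reacts, and arranges its perceived correlation with $\omega$ so that the reaction moves the belief about $\omega$ in the desired direction. This is why neither continuity nor monotonicity is needed.

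Choosing targets that are point masses gives the following.

\begin{corollary}\label{coro-first-best}
Suppose that $D$ is invariant and is neither Bayes rule nor the inert rule. In every environment and for every $\epsilon>0$, there are a background and a strategy that give S at least
$$\sum_{\omega}\mu_0(\omega)\sup_{\mu\in\Delta^o(\Omega)}v(\omega,\hat a(\mu))-\epsilon.$$
\end{corollary}

That is, in each state S obtains, approximately, their favorite among all the actions that R takes at some interior belief. For an interior rule this is the exact supremum of S's payoff, and it does not depend on the rule.

\section{Unknown bias}\label{sec-universal}

A sender may not know R's bias, or may address many receivers with different biases. One may also suspect that Proposition \ref{prop-main} depends on adapting experiments to past signals, as in Example \ref{example-judge}. We now remove both requirements for targets that are degenerate beliefs.

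For an invariant rule and $s\in(0,1)$, let $d(s)$ be the probability that R assigns to an event of probability $s$ after a signal that reveals exactly that this event has occurred. Set $d(1)=1$.

\begin{definition}\label{def-responsive}
An invariant rule is \textbf{responsive} if $d(s)>s$ for all $s\in(0,1)$. It is \textbf{continuous} if $D$ is continuous on $\Delta^o(\Theta)\times\Delta(\Theta)$ for every finite $\Theta$.
\end{definition}

Every rule $D_g$ with $g$ continuous and strictly increasing has both properties.

A \emph{list} is an infinite sequence of experiments, fixed in advance, each of which depends on $\omega$ and on finitely many members of a sequence of independent backgrounds. Every initial segment of a list is a strategy in our model. By Lemma \ref{lemma-invariant}, R's belief about $\omega$ does not depend on how many of the still unused backgrounds are included in the state space.

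\begin{proposition}\label{prop-universal}
For every map $f:\Omega\to\Omega$ and every $\epsilon>0$ there are a list and an event $\mathcal G$, of probability at least $1-\epsilon$ in every state, with the following property. On $\mathcal G$, for every full-support prior and every invariant, continuous and responsive rule other than Bayes rule, R's belief about $\Omega$ converges to $\delta_{f(\omega)}$, where $\omega$ is the true state. If $f$ is constant, the distributions of the entire signal sequence in any two states are within total variation distance $\epsilon$.
\end{proposition}

When $f$ is constant, a Bayesian who observes the whole list learns almost nothing, while all of these non-Bayesians become convinced of a conclusion that was chosen beforehand. The time this takes depends on the rule and the prior, but the list does not.

The proof rests on a characterization of Bayes rule (Lemma \ref{lemma-test}). Among continuous invariant rules, only Bayes rule and the inert rule have beliefs that average to the prior after every fixed sequence of at most two experiments. The list runs all such tests with rational parameters on more and more independent variables. Every other receiver comes to believe that the frequencies of these variables violate the law of large numbers. S can exploit this belief without knowing which test produced it.

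\section{A fixed state space}\label{sec-fixed}

We now suppose that experiments can refer only to $\omega$. Some biased rules then limit the sender, and we characterize them within the family (\ref{eqn-Dg}).

\begin{definition}\label{def-guarded}
A \textbf{smooth distortion} is a continuous, strictly increasing function $g:[0,\infty)\to[0,\infty)$ with $g(1)=1$ that is twice continuously differentiable on $(0,\infty)$. It is \textbf{guarded} if, with $c=g'(1)$:\\
(a) $g(r)<e^{c(r-1)}$ for every $r\ge0$ with $r\neq1$;\\
(b) $g''(1)<c^2$; and\\
(c) $\int_1^\infty r^{-2}\log g(r)\,dr<\infty$.
\end{definition}

To interpret these conditions, suppose that R is almost sure of the true state. A signal with likelihood ratio $r$ in favor of a false state then raises the log odds of that state by about $\log g(r)$, and S can choose any distribution of $r$ with mean one. Condition (a) makes the expected change negative for every informative experiment. Condition (b) keeps this drift comparable to the variance when signals are weak. Condition (c) prevents S from succeeding through repeated attempts at a very rare and very strong signal.

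\begin{proposition}\label{prop-fixed}
Let $g$ be a smooth distortion and fix $\Omega$.\\
(i) If $g$ is not guarded, then $D_g$ is completely manipulable without a background at every full-support prior.\\
(ii) If $g$ is guarded, then for every state $\omega$ the probability, conditional on $\omega$, that R's belief in $\omega$ ever falls to $1/2$ or below tends to zero as $\mu_0\to\delta_\omega$, uniformly over all strategies without a background.\\
In particular, $D_g$ is completely manipulable without a background at every full-support prior if and only if $g$ is not guarded.
\end{proposition}

Conservative Bayesianism with $\alpha\in(0,1)$ is guarded, and so is $g(r)=r^\beta$ for every $\beta>0$. Overreaction therefore need not lead to complete manipulation. The next example shows that underreaction need not prevent it.

\begin{example}\label{example-unguarded}
Let
$$g(r)=1+\frac{r-1}{\sqrt{1+3(r-1)^2}}.$$
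This receiver treats weak evidence almost as a Bayesian would and discounts strong evidence. Since $g(r)$ lies strictly between $1$ and $r$ for $r\ne1$, with two states $D_g(\nu,\nu')$ lies strictly between $\nu$ and $\nu'$ whenever these differ. The rule is then a continuous version of conservative Bayesianism with a variable weight. In the terminology of \citet{AD}, it is interior, balanced and weakly Bayes plausible, and it satisfies eventual learning. However, $c=1$ and $g(0)=1/2>1/e$, so (a) fails. A prosecutor who faces this judge obtains conviction with probability arbitrarily close to 1, using only evidence about guilt.
\hfill\qed
\end{example}

\section{Discussion}\label{sec-discussion}

\subsection{The number of periods}

A small bias takes a long time to exploit. Suppose that $\|D(\nu,\nu')-\nu'\|\le\eta$ on all state spaces; for $D_\alpha$ one can take $\eta=\alpha$. Let $P_n$ be the true joint distribution of the first $n$ signals and $\theta$. Let $Q_n$ be the distribution obtained by drawing each signal from R's forecast and then drawing $\theta$ from R's belief. Running the next experiment on both distributions does not increase their distance, and replacing the Bayesian posterior by R's belief adds at most $\eta$. Hence $\|P_n-Q_n\|\le n\eta$. Under $Q_n$, R's expected belief equals the distribution of the state. It follows that R's true expected belief is within $2n\eta$ of the prior, so that complete manipulation requires at least on the order of $1/\eta$ periods, whatever the background.

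The rules $g(r)=r^\beta$ are different. Their final belief depends only on the product of the likelihoods, so any strategy can be collapsed into one experiment, in line with \citet{kobayashi}. For these rules the background alone is responsible for Proposition \ref{prop-main}. For conservative Bayesianism, neither a background nor a long horizon suffices without the other to give complete control from every prior.

\subsection{The role of invariance}

Some assumption linking R's behavior across state spaces is needed. Consider a receiver who is conservative about $\omega$ but applies Bayes rule to beliefs about $\xi$ conditional on $\omega$. Conditional on the true $\omega$, this receiver forecasts signals correctly. Their belief in the true state is therefore a submartingale, and the bounds of \citet{AD} hold with any background. Such a receiver is protected because they reason perfectly about everything except the question that matters to them. Invariance excludes this possibility.

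Invariance also excludes biases that depend on how states are counted or labeled, such as base-rate neglect and motivated reasoning, and our results do not cover them. For invariant biases, the lesson is that the choice of state space is a substantive assumption. With a Bayesian receiver, payoff-irrelevant variables can be omitted without loss. With a biased receiver, omitting them can be the only thing that separates the sender from the first-best.

\appendix

\section{Proofs}

\noindent\textbf{Proof of Lemma \ref{lemma-invariant}}

\smallskip

Fix $\theta'\in\Theta'$ and let $w=\pi\nu(\theta')$. Starting from the pair $(\pi\nu,\pi\nu')$, split $\theta'$ into finitely many pieces with positive prior masses that sum to $w$, and divide its posterior mass in the same proportions. For $0<t<w$, let $F(t)$ be the probability that $D$ gives to the first piece of the splitting $(t,w-t)$. Let $F(w)=D(\pi\nu,\pi\nu')(\theta')$.

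In any splitting, a piece of prior mass $t$ receives $F(t)$, because the other pieces can be merged. Merging two pieces then shows that $F(t+t')=F(t)+F(t')$ whenever $t+t'\le w$. A nonnegative additive function is monotone, and hence linear, so $F(t)=tF(w)/w$. Finally, merging each cell of $\pi$ other than $\pi^{-1}(\theta')$ to a point turns $(\nu,\nu')$ into one of these splittings. Thus $D(\nu,\nu')(\theta)=F(\nu(\theta))$ for every $\theta\in\pi^{-1}(\theta')$.
\hfill\qed

\bigskip

\noindent\textbf{Proof of Proposition \ref{prop-main}}

\smallskip

For a finite set $B$ and distinct beliefs $\rho\in\Delta^o(B)$ and $\rho'\in\Delta(B)$, let $I(\rho,\rho')$ be the binary experiment that sends the signal $x^*$ in state $b$ with probability
$$\frac{\rho'(b)/\rho(b)}{\max_{\tilde b}\rho'(\tilde b)/\rho(\tilde b)}.$$
Under the prior $\rho$ both signals have positive probability, and the Bayesian posterior after $x^*$ is $\rho'$. At a maximizer of $\rho'/\rho$, the signal $x^*$ is sent with probability 1.

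\begin{lemma}\label{lemma-plant}
Suppose that $D$ is invariant and is not Bayes rule. Fix a finite set $J$ with $|J|\ge2$ and maps $\kappa:\Omega\to\Delta^o(J)$ and $j^*:\Omega\to J$. For every $\epsilon'\in(0,1/2)$ there are a background $\xi$, a sequence of $m$ experiments about $\xi$ alone, and for each string $s$ of their signals a function $\iota_s:\Omega\times\Xi\to J$, such that for every $\omega$:\\
(i) after every $s$, the distribution of $\iota_s(\omega,\xi)$ under R's belief about $\xi$ is $\kappa(\cdot|\omega)$;\\
(ii) the true probability that $\iota_s(\omega,\xi)=j^*(\omega)$ is at least $1-\epsilon'$.\\
Both $m$ and $\log|\Xi|$ are $O(\log(1/\epsilon'))$. If $D$ is interior, then (i) and (ii) can be achieved with $\epsilon'=0$.
\end{lemma}

\begin{proof}
Let $\eta=\min_{j,\omega}\kappa(j|\omega)\in(0,1/2]$. We first construct events $E_s$ that are likely to be true but to which R assigns probability $q_s\le\eta$.

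Choose $B,\rho,\rho'$ with $D(\rho,\rho')\ne\rho'$. By Lemma \ref{lemma-invariant}, $\rho'\neq\rho$. Let $P(x,b)$ be the joint distribution of signal and state under $\rho$ and $I(\rho,\rho')$. Let $Q(x,b)$ have the same marginal on signals, with R's belief after $x$ as the conditional distribution of $b$. Then $P\ne Q$, and so
$$\lambda:=\sum_{x,b}\sqrt{P(x,b)Q(x,b)}<1.$$
Take $m$ independent copies $\mathbf b=(b_1,\ldots,b_m)$ and run $I(\rho,\rho')$ on each in turn. The true distribution of $(s,\mathbf b)$ is the product $P^m$. By Lemma \ref{lemma-invariant}, R's belief about $\mathbf b$ after $s$ is $Q^m(\cdot|s)$. The set $U=\{(s,\mathbf b):P^m(s,\mathbf b)>Q^m(s,\mathbf b)\}$ satisfies
$$P^m(U^c)+Q^m(U)=\sum\min\{P^m,Q^m\}\le\sum\sqrt{P^mQ^m}=\lambda^m.$$
Let $E_s=\{\mathbf b:(s,\mathbf b)\in U\}$ if $Q^m(U|s)\le\eta$, and let $E_s=\emptyset$ otherwise. Then $q_s\le\eta$ for every $s$. Since $P^m$ and $Q^m$ have the same marginal on $s$, Markov's inequality gives
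$$P^m(\mathbf b\notin E_s)\le P^m(U^c)+Q^m(U)/\eta\le\lambda^m/\eta.$$
This is at most $\epsilon'$ for some $m=O(\log(1/\epsilon'))$.

If $D$ is interior, let $\mathbf b$ instead consist of $m$ fair coins, reveal them in turn, and put $E_s=\{s\}$. This event is always true. Moreover $d(1/2)<1$, so $q_s=d(1/2)^m\le\eta$ for large $m$.

In both cases, add an independent variable $\zeta$, uniform on $[0,1]$, on which no experiment has been run. If $\mathbf b\in E_s$, set $\iota_s=j^*(\omega)$. If $\mathbf b\notin E_s$, use a partition of $[0,1]$ into intervals to draw $\iota_s$, as a function of $\zeta$, from
$$\frac{\kappa(\cdot|\omega)-q_s\delta_{j^*(\omega)}}{1-q_s}.$$
This is a probability distribution because $q_s\le\eta$. Properties (i) and (ii) follow. The common refinement of these partitions, over all $s$ and $\omega$, has at most $2^m|\Omega||J|$ intervals of positive length. Replacing $\zeta$ by the interval that contains it makes $\xi=(\mathbf b,\zeta)$ a finite background of the required size.
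\end{proof}

We now prove the proposition.

\smallskip

\noindent(Only if) Under Bayes rule and under the inert rule, R's expected final belief is $\mu_0$. A target that prescribes the same belief $\mu\ne\mu_0$ in every state therefore cannot be implemented with arbitrarily small error.

\smallskip

\noindent(If) The strategy consists of \emph{rounds}. A round applies Lemma \ref{lemma-plant} to a new independent background, and then runs one experiment that depends on the state only through $\iota=\iota_s(\omega,\xi)$.

Suppose that R's belief about $\omega$ at the start of a round is $\mu$. By Lemma \ref{lemma-invariant}, R still holds the prior about the new background and regards it as independent of everything else. Just before the last experiment of the round, R's belief about $(\omega,\iota)$ is therefore $\mu(\omega)\kappa(j|\omega)$. Let $\rho$ be its marginal on $J$, and let $\rho'$ be the Bayesian posterior on $J$, computed from $\rho$, after the last signal. By Lemma \ref{lemma-invariant}, R's belief about $\omega$ at the end of the round is
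\begin{equation}\label{eqn-round}
\mu^+(\omega)=\mu(\omega)\sum_{j\in J}\kappa(j|\omega)\frac{D(\rho,\rho')(j)}{\rho(j)}.
\end{equation}

\noindent\underline{Selecting a destination.} Let $T$ be the union of the supports of the $\tau_\omega$. In the first round take $J=\Omega$ and $j^*(\omega)=\omega$, and let $\kappa(\cdot|\omega)$ be uniform for every $\omega$. The last experiment sends a signal $y\in T$ drawn from $\tau_\iota$. Since $\kappa(\cdot|\omega)=\rho$, equation (\ref{eqn-round}) shows that R's belief about $\omega$ remains $\mu_0$. In state $\omega$, each $y$ is sent with probability at least $(1-\epsilon')\tau_\omega(y)$.

\smallskip

\noindent\underline{Moving to the destination.} Since $D$ is not inert, there are a finite set $J$ and beliefs $\rho,\rho'$ on it such that $\chi(j):=D(\rho,\rho')(j)/\rho(j)$ is not identically 1. In particular $|J|\ge2$ and $\rho'\ne\rho$. Under $\rho$, the function $\chi$ has mean 1 and variance $V>0$. Given $y\in T$, let $\mu_k=\mu_0+(k/K)(y-\mu_0)$ for $k=0,\ldots,K$, and define for $k<K$
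$$\kappa_k(j|\omega)=\rho(j)\left[1+\left(\frac{\mu_{k+1}(\omega)}{\mu_k(\omega)}-1\right)\frac{\chi(j)-1}{V}\right].$$
The beliefs $\mu_0$ and $y$ are interior and $T$ is finite, so we can fix $K$ such that all these numbers are positive for every $y\in T$. Direct summation gives
$$\sum_j\kappa_k(j|\omega)=1,\qquad\sum_\omega\mu_k(\omega)\kappa_k(j|\omega)=\rho(j),\qquad\sum_j\kappa_k(j|\omega)\chi(j)=\frac{\mu_{k+1}(\omega)}{\mu_k(\omega)}.$$

When R's belief is $\mu_k$, S runs a round with the map $\kappa_k$, with $j^*$ constant and equal to a maximizer of $\rho'/\rho$, and with $I(\rho,\rho')$ applied to $\iota$ as the last experiment. Conditional on $\omega$ and on all previous rounds, the signal $x^*$ is sent with probability at least $1-\epsilon'$. By (\ref{eqn-round}) and the three identities, R's belief then becomes exactly $\mu_{k+1}$. S stops if the other signal is sent, or after $K$ successful rounds, when the belief is $y$.

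The background of the whole strategy is the product of the $1+K|T|$ backgrounds used in these rounds. For all $\omega$ and $y$ we have $\tau_\sigma^D(y|\omega)\ge(1-\epsilon')^{K+1}\tau_\omega(y)$, so the error is at most $(K+1)\epsilon'$. Take $\epsilon'=\epsilon/(K+1)$. Neither $K$ nor the maps $\kappa_k$ depend on $\epsilon$, so (i) follows from the bounds in Lemma \ref{lemma-plant}. If $D$ is interior we take $\epsilon'=0$, which gives (ii).
\hfill\qed

\bigskip

\noindent\textbf{Proof of Proposition \ref{prop-universal}}

\smallskip

A \emph{test} consists of a finite set $B$, a prior $\rho\in\Delta^o(B)$, and a fixed sequence of one or two experiments on $B$. It is \emph{rational} if all its probabilities are rational numbers. A rule \emph{fails} the test if the true expectation of R's final belief differs from $\rho$.

\begin{lemma}\label{lemma-test}
Every continuous invariant rule other than Bayes rule and the inert rule fails some rational test.
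\end{lemma}

\begin{proof}
Suppose that $D$ passes all rational tests with one experiment. By continuity it passes all tests with one experiment. That is, $\sum_{\rho'}\tau(\rho')D(\rho,\rho')=\rho$ whenever $\tau$ has mean $\rho$. Any $\rho'$ belongs to the support of some such $\tau$, and splitting $\rho'$ further into point masses preserves the mean. Comparing the two equations gives
\begin{equation}\label{eqn-affine}
D(\rho,\rho')=\sum_b\rho'(b)D(\rho,\delta_b).
\end{equation}

Let $w(s)=(1-d(s))/(1-s)$. For $|B|\ge2$, Lemma \ref{lemma-invariant} gives
$$D(\rho,\delta_b)=w(\rho(b))\rho+\big(1-w(\rho(b))\big)\delta_b.$$
Coordinate $b$ of the equation $\sum_{\tilde b}\rho(\tilde b)D(\rho,\delta_{\tilde b})=\rho$ then reads $w(\rho(b))=\sum_{\tilde b}\rho(\tilde b)w(\rho(\tilde b))$. Hence $w(s)=w(s')$ whenever $s+s'\le1$, and so $w$ is a constant $\alpha$. We have $\alpha\in[0,1]$ because $0\le d(s)\le1$ for all $s$. By (\ref{eqn-affine}), $D=D_\alpha$, and the hypothesis implies $0<\alpha<1$.

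Now let $\rho$ be uniform on $\{1,2,3\}$. Reveal first whether $b=1$ and then whether $b=3$. After the first experiment, R's expected belief in state 1 is $1/3$. After the second, the Bayesian posterior of state 1, computed from R's interim belief, is $(3-2\alpha)/(3-\alpha)$ if $b=1$, is $2\alpha/(3+\alpha)$ if $b=2$, and is $0$ if $b=3$. R's expected final belief in state 1 is therefore
$$\frac\alpha3+\frac{1-\alpha}{3}\left(\frac{3-2\alpha}{3-\alpha}+\frac{2\alpha}{3+\alpha}\right)=\frac13+\frac{\alpha(1-\alpha)^2}{9-\alpha^2}>\frac13,$$
so $D$ fails this rational test.
\end{proof}

\noindent\underline{The list.} Enumerate the rational tests, and let test $i$ have state space $B_i$ and prior $\rho_i$. Let the first test be a fair coin with an uninformative experiment. Block $t=1,2,\ldots$ of the list introduces, for each $i\le t$, $m_t$ new independent variables with distribution $\rho_i$, and runs test $i$ on each of them.

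Let $E_t$ be the event that, for every $i\le t$ and $b\in B_i$, the fraction of these $m_t$ variables that equal $b$ is within $1/(3t)$ of $\rho_i(b)$. This event depends only on the variables of block $t$, and not on any signals. The block ends with a \emph{closing experiment} that announces $f(\omega)$ if $E_t$ holds and announces $\omega$ otherwise.

Let $F_t$ be the event that, for every $i\le t$, the empirical frequency in block $t$ of each signal string of test $i$ is within $1/t$ of its probability. By the law of large numbers, we can choose $m_t\ge t^2$ such that $E_t\cap F_t$ has probability at least $1-\epsilon2^{-t}$. Then $\mathcal G=\bigcap_t(E_t\cap F_t)$ has probability at least $1-\epsilon$ in every state. Nothing in this construction depends on $D$ or on $\mu_0$.

If $f$ is constant, couple any two states by using the same backgrounds and the same test signals. The two signal sequences coincide on $\mathcal G$, which proves the last claim of the proposition.

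\smallskip

\noindent\underline{R disbelieves $E_t$.} Fix a realization in $\mathcal G$, a prior, and a rule as in the statement. The rule is responsive, so it is not inert. Just before closing experiment $t$, by Lemma \ref{lemma-invariant}, R regards the variables of block $t$ as independent of one another and of $\omega$. R's belief about each of them is the final belief in the corresponding test. Let $q_t$ be the probability that R assigns to $E_t$ at this time. We have $q_t<1$, since R considers it possible that all the coins of the first test show heads.

By Lemma \ref{lemma-test}, there are $i$ and $b\in B_i$ such that R's expected final belief in $b$ in test $i$ is some $\bar\rho\neq\rho_i(b)$. Consider the fraction of the variables for test $i$ in block $t$ that equal $b$. Because every $F_t$ holds, its mean under R's belief converges to $\bar\rho$. Its variance under R's belief is at most $1/(4m_t)$. Chebyshev's inequality gives $q_t=O(1/m_t)$. Hence $\sum_tq_t<\infty$ and $\prod_t(1-q_t)>0$.

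\smallskip

\noindent\underline{Convergence.} On $\mathcal G$, every closing experiment announces $y=f(\omega)$. Let $p_t$ be R's belief in state $y$ just before closing experiment $t$, and let $s_t$ be the probability that R assigns to the announcement $y$. The tests do not change the belief about $\Omega$, so $p_1=\mu_0(y)>0$.

The event revealed by the announcement contains the event that $E_t$ fails and the state is $y$. The rest of it lies in $E_t$. Together with Lemma \ref{lemma-invariant}, this gives by induction $s_t>0$ and
$$(1-q_t)p_t\le s_t\le p_t+q_t,\qquad p_{t+1}\ge(1-q_t)\,p_t\,\frac{d(s_t)}{s_t}.$$
Every ratio $d(s_t)/s_t$ is at least 1, so $p_t$ and $s_t$ are bounded away from zero. Since $p_t\le1$, the product of these ratios is finite, and therefore $d(s_t)/s_t\to1$. By continuity and responsiveness, $d(s)/s$ is bounded away from 1 on compact subsets of $(0,1)$. Thus $s_t\to1$, and $p_t\ge s_t-q_t\to1$.
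\hfill\qed

\bigskip

\noindent\textbf{Proof of Proposition \ref{prop-fixed}}

\smallskip

Let $\phi=\log g$, where $\phi(0)=-\infty$ is allowed. Then $\phi(1)=0$ and $\phi'(1)=c$, and condition (b) says that $\phi''(1)<0$. Put $\phi^{-1}(t)=\infty$ if $t\ge\sup\phi$. By Tonelli's theorem,
\begin{equation}\label{eqn-tonelli}
\int_0^\infty\frac{dt}{\phi^{-1}(t)}=\int_1^\infty\frac{\phi(r)}{r^2}\,dr.
\end{equation}

\noindent\underline{Part (i).} Suppose first that there are two states, 0 and 1, and that the true state is 0. We use only experiments in which every signal is possible in both states, so beliefs remain interior. Such an experiment is described by the distribution, in state 0, of the likelihood ratio $L>0$ of state 1 to state 0. Every finite-support distribution with mean 1 is feasible. The log odds $z=\log(\nu(0)/\nu(1))$ move to $z-\psi(z,L)$, where
$$\psi(z,L)=\phi(rL)-\phi(r),\qquad r=\frac1{\nu(0)+\nu(1)L}.$$
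The function $\psi$ is continuous, is strictly increasing in $L$, and vanishes at $L=1$. Differentiation gives
\begin{equation}\label{eqn-derivatives}
\partial_L\psi(z,1)=c,\qquad\partial_L^2\psi(z,1)=\phi''(1)\big(\nu(0)-\nu(1)\big)-2c\,\nu(1).
\end{equation}

\begin{lemma}\label{lemma-return}
If $g$ is not guarded, there is $Z$ such that from every $z_0>Z$ some strategy reaches $(-\infty,Z]$ with probability at least $1/4$.
\end{lemma}

\begin{proof}
It suffices to achieve probability $1/2$ with an unbounded horizon and then truncate.

\emph{Case 1: (a) or (b) fails.} Let $\Phi_z(L)=\log(z-\psi(z,L))$, so that $\Phi_z'(1)=-c/z$. Suppose that (a) fails at $L_1\ne1$. Then $\phi(L_1)$ is finite and nonzero, $\phi(L_1)\ge c(L_1-1)$, and $\psi(z,L_1)=\phi(L_1)+O(e^{-z})$. For large $z$,
$$\Phi_z(L_1)-\Phi_z(1)=-\frac{\phi(L_1)}z-\frac{\phi(L_1)^2}{2z^2}+O(z^{-3})<\Phi_z'(1)(L_1-1).$$
If $L_1=0$, the strict inequality also holds at a small positive value of $L$, depending on $z$. Suppose instead that (a) holds and (b) fails. Then $c>0$ and $\phi''(1)\ge0$, and (\ref{eqn-derivatives}) gives $\Phi_z''(1)\le2ce^{-z}/z-c^2/z^2<0$ for large $z$.

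In either case there are $\bar L\ge2$ and $Z$ such that, for every $z\ge Z$, the function $\Phi_z$ lies strictly below its tangent at 1 at some point of $(0,\bar L]$. Put a small probability on that point, and the remaining probability on a point near 1 chosen to make the mean equal to 1. This gives an experiment with $L\le\bar L$ and $\EE\,\Phi_z(L)<\log z$. For $L\le\bar L$ we have $\psi(z,L)\le\phi(\bar L)-\phi(1/\bar L)$. Enlarging $Z$, we may therefore assume that $Z>1$ and that these experiments never take the log odds below 1.

Fix $z_0>Z$. By continuity and compactness, there are $\gamma>0$ and finitely many of these experiments such that, at each $z\in[Z,z_0^2]$, one of them gives $\EE\,\Phi_z(L)\le\log z-\gamma$. Use them until $z_t$ leaves $(Z,z_0^2)$. The stopped process $\log z_t$ is a nonnegative supermartingale whose drift before stopping is at most $-\gamma$, so it stops almost surely. It stops at the upper end with probability at most $\log z_0/\log z_0^2=1/2$.

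\emph{Case 2: (c) fails.} Then $\phi$ is unbounded. Take $Z=0$ and define the deterministic sequence $z_{t+1}=z_t-\psi(z_t,1/2)$. When $z\ge0$ and $L=1/2$ we have $r\in[1,4/3]$ and $rL\in[1/2,2/3]$, so the increments of this sequence lie between two positive constants. Let $s_t=\phi^{-1}(z_t)>1$. By (\ref{eqn-tonelli}), $\sum_t1/s_t=\infty$. Call $t$ \emph{good} if $s_t\le e^{z_t}/2$. The other periods contribute at most $2\sum_te^{-z_t}<\infty$, so the sum over good periods also diverges.

S continues as long as $L=1/2$ is realized. In a good period S uses the two values $1/2$ and $2s_t$. The second has probability at least $1/(4s_t)$. If it occurs, then $r\in[1/2,1]$, so $\psi\ge\phi(s_t)=z_t$ and the log odds fall to 0 or below. In any other period $t\ge0$, S uses a binary experiment in which $L=1/2$ has probability $1-2^{-t-2}$. Almost surely a value other than $1/2$ eventually occurs, and the probability that this first happens in a period that is not good is at most $1/2$.
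\end{proof}

Fix a destination $z^*$. Let $W(z)$ be the supremum, over strategies starting at $z$, of the probability of ending exactly at $z^*$. On any compact interval of log odds, $-\psi(z,1/2)$ and $\psi(z,2)$ are bounded below by a positive constant. By the intermediate value theorem, any $z$ is therefore connected to any $z'$ by a finite sequence of likelihood ratios in $[1/2,2]$, all of them below 1 if $z'>z$. Each ratio can be given positive probability, and a ratio below 1 can be given probability arbitrarily close to 1. Hence $W$ is positive and nonincreasing.

By Lemma \ref{lemma-return}, $W(z)\ge W(Z)/4$ for all $z$. From any belief, S thus has a strategy that succeeds with probability at least $W(Z)/8>0$. Trying again after each failure shows that $W\equiv1$.

Now let $\Omega$ be arbitrary, and fix the true state $\omega$ and an interior destination $y$. For each $j\ne\omega$ in turn, S uses experiments that distinguish only $j$ from its complement. By Lemma \ref{lemma-invariant}, $\nu(j)$ evolves as in the two-state case, and the ratios among the other states do not change. S can thus set $\nu(j)/\nu(\omega)=y(j)/y(\omega)$ with probability arbitrarily close to 1, without disturbing the ratios set earlier. So in state $\omega$, S can move R from any interior belief to $y$ with probability arbitrarily close to 1.

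To implement a target, begin with an experiment whose signals are pairs $(\hat\omega,y)\in\Omega\times T$, where $T$ is the union of the supports of the $\tau_\omega$. In state $\omega$, with probability $1-\epsilon/2$ it sends $\hat\omega=\omega$ and $y\sim\tau_\omega$, and otherwise it sends a uniformly drawn pair. R's belief remains interior. Continue with a strategy that reaches $y$ with probability at least $1-\epsilon/2$ in state $\hat\omega$. The total error is at most $\epsilon$.

\medskip

\noindent\underline{Part (ii).} Suppose that $g$ is guarded. Condition (a) implies $c>0$. Condition (c) implies $\phi(r)=o(r)$, since $\phi(r)/r\le\int_r^\infty\phi(s)s^{-2}ds$ for $r\ge1$. For $z\ge1$ define
$$\Lambda(z)=\min\left\{z^2,\tfrac12\phi^{-1}(z/4)\right\},\qquad k(z)=\frac1{z^2}\int_1^z\frac{s\,ds}{\Lambda(s)},\qquad h(z)=\int_z^\infty k(s)\,ds.$$
By Tonelli's theorem and (\ref{eqn-tonelli}), $h(1)=\int_1^\infty ds/\Lambda(s)<\infty$. So $h$ is positive and decreases to $h(\infty)=0$. Both $\Lambda(z)$ and $z^2k(z)$ are nondecreasing. For $z\ge4$ this gives
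\begin{equation}\label{eqn-k}
\frac1{3z^2}\le\frac1{3\Lambda(z)}\le k(z)\le\frac{h(z)}z.
\end{equation}
Comparing $k(s)$ with $z^2k(z)/s^2$ also gives, for $z\ge4$ and $-\infty\le\psi\le z/2$,
\begin{equation}\label{eqn-h}
h(z-\psi)-h(z)\le k(z)\,\frac{\psi}{1-\psi/z},
\end{equation}
where the fraction is read as $-z$ if $\psi=-\infty$. Let $\ell(L)=\min\{(L-1)^2,|L-1|\}$.

\begin{lemma}\label{lemma-estimate}
There are $\gamma,C>0$ such that the following holds for all sufficiently large $z$, all $r$ sufficiently close to 1, and all $L\in[0,\Lambda(z)]$. The number $\psi=\phi(rL)-\phi(r)$ satisfies $\psi\le z/2$ and
\begin{equation}\label{eqn-estimate}
\frac\psi{1-\psi/z}\le c(L-1)-\gamma\,\ell(L)+C(r-1)^2.
\end{equation}
\end{lemma}

\begin{proof}
For $r\in[1/2,2]$ and large $z$ we have $\psi\le\phi(2L)-\phi(1/2)\le z/4-\phi(1/2)\le z/2$. We prove (\ref{eqn-estimate}) on three ranges of $L$.

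\emph{$L$ near 1.} By (b), there are $\gamma_0>0$ and $\eta\in(0,1/2)$ such that $r^2\phi''(rL)\le-6\gamma_0$ when $|r-1|,|L-1|\le\eta$. On this range, Taylor's theorem gives a constant $C_0$ such that $|\psi|\le C_0|L-1|$ and
$$\psi\le c(L-1)+C_0|r-1||L-1|-3\gamma_0(L-1)^2.$$
The middle term is at most $\gamma_0(L-1)^2+C_0^2(r-1)^2/(4\gamma_0)$. The left-hand side of (\ref{eqn-estimate}) is at most $\psi+2\psi^2/z$, and $2\psi^2/z\le\gamma_0(L-1)^2$ for large $z$. This gives (\ref{eqn-estimate}) with $C=C_0^2/(4\gamma_0)$ and any $\gamma\le\gamma_0$.

\emph{$L$ large.} Since $\phi(L)=o(L)$, there is $L_0\ge2$ such that, for $L\ge L_0$, the left-hand side of (\ref{eqn-estimate}) is at most $2(\phi(2L)-\phi(1/2))\le c(L-1)/2$. Any $\gamma\le c/2$ works.

\emph{The remaining values.} These lie in the compact set $[0,1-\eta]\cup[1+\eta,L_0]$. The left-hand side of (\ref{eqn-estimate}) increases with $\psi$, so we may replace $\psi$ by the bounded continuous function $\max\{\psi,-2c\}$. As $r\to1$ and $z\to\infty$, the resulting expression converges uniformly to $\max\{\phi(L),-2c\}$. By (a) and compactness, this limit is below $c(L-1)$ by a positive margin. Since $\ell$ is bounded on this set, a small enough $\gamma$ works.
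\end{proof}

Fix the true state $\omega$ and a strategy, and let $n=|\Omega|$. Conditional on $\omega$, R's belief in $\omega$ stays positive. For a belief $\nu$, let $z_j=\log(\nu(\omega)/\nu(j))$ and $H(\nu)=\sum_jh(z_j)$. Here and below, $j$ ranges over the states other than $\omega$ in the support of $\nu$. Let $L_j$ be the likelihood ratio of $j$ to $\omega$ for the next signal. Conditional on $\omega$ and the history, $\EE L_j\le1$. The signal lowers $z_j$ by $\phi(rL_j)-\phi(r)$, where
$$\frac1r=1+\sum_j\nu(j)(L_j-1).$$

Let $Z$ be a large constant that depends only on $g$ and $n$, and suppose that initially all $z_j>Z$. Say that an \emph{alarm} occurs in a period if $L_j>\Lambda(z_j)$ for some $j$, or if some updated $z_j$ is at most $Z$. Let $M_t=H(\nu_t)$ before the first alarm, and $M_t=h(Z)$ from the first alarm on. We claim that, if no alarm has occurred by time $t$, then for every signal
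\begin{equation}\label{eqn-super}
M_{t+1}\le M_t+c\sum_jk(z_j)(L_j-1).
\end{equation}

Suppose first that $L_j>\Lambda(z_j)$ for some $j$. By (\ref{eqn-k}), the right-hand side of (\ref{eqn-super}) is at least $c/3-cn\,h(Z)$. This exceeds $h(Z)=M_{t+1}$ when $Z$ is large.

Otherwise $|L_j-1|\le z_j^2$ for all $j$. Since $\nu(j)\le e^{-z_j}$, a large $Z$ makes $r$ as close to 1 as Lemma \ref{lemma-estimate} requires, and the Cauchy--Schwarz inequality gives
$$(r-1)^2\le4n\sum_je^{-2z_j}(L_j-1)^2\le4n\sum_je^{-2z_j}z_j^2\,\ell(L_j).$$
By (\ref{eqn-k}), for large $Z$ we have $\sum_jk(z_j)\le1$ and $4nCe^{-2z_j}z_j^2\le\gamma k(z_j)$ for every $j$. Summing (\ref{eqn-h}) over $j$ and using (\ref{eqn-estimate}), we obtain
\begin{align*}
H(\nu_{t+1})-H(\nu_t)&\le c\sum_jk(z_j)(L_j-1)-\gamma\sum_jk(z_j)\ell(L_j)+C(r-1)^2\\
&\le c\sum_jk(z_j)(L_j-1).
\end{align*}
In this case $M_{t+1}\le H(\nu_{t+1})$, because an updated $z_j\le Z$ implies $H(\nu_{t+1})\ge h(Z)$. This proves (\ref{eqn-super}).

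Since $\EE L_j\le1$, the process $M_t$ is a nonnegative supermartingale conditional on $\omega$. The probability of an alarm is therefore at most $H(\mu_0)/h(Z)$. This bound does not depend on the strategy, and it tends to zero as $\mu_0\to\delta_\omega$. If no alarm occurs, R's belief in $\omega$ always exceeds $1/(1+ne^{-Z})>1/2$. This proves (ii). It also shows that, at priors close to $\delta_\omega$, a target that prescribes in state $\omega$ a belief giving $\omega$ probability below $1/2$ cannot be implemented with small error, which completes the equivalence.
\hfill\qed

\begin{thebibliography}{99}

\bibitem[Alonso and C\^amara(2016)]{AC}
R.~Alonso and O.~C\^amara. Bayesian persuasion with heterogeneous priors. \emph{Journal of Economic Theory}, 165:672--706, 2016.

\bibitem[Azrieli and Das(2025)]{AD}
Y.~Azrieli and R.~Das. Sequential non-Bayesian persuasion. arXiv:2508.09464, 2025.

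\bibitem[Benjamin(2019)]{benjamin}
D.~J. Benjamin. Errors in probabilistic reasoning and judgment biases. In \emph{Handbook of Behavioral Economics}, volume~2, pages 69--186. Elsevier, 2019.

\bibitem[Bohren and Hauser(2021)]{BH}
J.~A. Bohren and D.~N. Hauser. Learning with heterogeneous misspecified models: Characterization and robustness. \emph{Econometrica}, 89(6):3025--3077, 2021.

\bibitem[{\v C}encov(1982)]{cencov}
N.~N. {\v C}encov. \emph{Statistical Decision Rules and Optimal Inference}. American Mathematical Society, 1982.

\bibitem[Cripps(2018)]{cripps}
M.~W. Cripps. Divisible updating. Working paper, University College London, 2018.

\bibitem[de~Clippel and Zhang(2022)]{DZ}
G.~de~Clippel and X.~Zhang. Non-Bayesian persuasion. \emph{Journal of Political Economy}, 130(10):2594--2642, 2022.

\bibitem[Dorst(2023)]{dorst}
K.~Dorst. Rational polarization. \emph{Philosophical Review}, 132(3):355--458, 2023.

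\bibitem[Frick et~al.(2023)]{FII}
M.~Frick, R.~Iijima, and Y.~Ishii. Belief convergence under misspecified learning: A martingale approach. \emph{Review of Economic Studies}, 90(2):781--814, 2023.

\bibitem[Grether(1980)]{grether}
D.~M. Grether. Bayes rule as a descriptive model: The representativeness heuristic. \emph{Quarterly Journal of Economics}, 95(3):537--557, 1980.

\bibitem[Kadane et~al.(1996)]{KSS}
J.~B. Kadane, M.~J. Schervish, and T.~Seidenfeld. Reasoning to a foregone conclusion. \emph{Journal of the American Statistical Association}, 91(435):1228--1235, 1996.

\bibitem[Kakutani(1948)]{kakutani}
S.~Kakutani. On equivalence of infinite product measures. \emph{Annals of Mathematics}, 49(1):214--224, 1948.

\bibitem[Kamenica and Gentzkow(2011)]{KG}
E.~Kamenica and M.~Gentzkow. Bayesian persuasion. \emph{American Economic Review}, 101(6):2590--2615, 2011.

\bibitem[Kobayashi(2025)]{kobayashi}
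M.~Kobayashi. Dynamic non-Bayesian persuasion. arXiv:2508.12328, 2025. Revised June 2026.

\bibitem[Lamperti(1960)]{lamperti}
J.~Lamperti. Criteria for the recurrence or transience of stochastic process. I. \emph{Journal of Mathematical Analysis and Applications}, 1:314--330, 1960.

\bibitem[Levy et~al.(2022)]{LMR}
G.~Levy, I.~Moreno de~Barreda, and R.~Razin. Persuasion with correlation neglect: A full manipulation result. \emph{American Economic Review: Insights}, 4(1):123--138, 2022.

\bibitem[Schwartzstein and Sunderam(2021)]{SS}
J.~Schwartzstein and A.~Sunderam. Using models to persuade. \emph{American Economic Review}, 111(1):276--323, 2021.

\bibitem[Teller(1973)]{teller}
P.~Teller. Conditionalization and observation. \emph{Synthese}, 26(2):218--258, 1973.

\bibitem[von Beringe and Whitmeyer(2024)]{BW}
K.~von Beringe and M.~Whitmeyer. The perils of overreaction. Working paper, 2024.

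\bibitem[Whitmeyer(2026)]{whitmeyer}
M.~Whitmeyer. Blackwell-monotone updating rules. arXiv:2302.13956, version of April 2026.

\bibitem[Yang and Yang(2026)]{YY}
F.~Yang and K.~H. Yang. Stochastic optimization and coupling. arXiv:2603.11448, 2026.

\end{thebibliography}

\end{document}
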